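# On the Sharp Stability Threshold of Xu's Principal Component Analysis Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine when a small gain keeps the weights of Xu's algorithm for principal component analysis bounded on all nonnegative definite inputs of norm at most one. For $p\ge3$ components, the answer changes at an explicit value $\gamma_p$ of the deflation parameter $\gamma$, equal to $1+2^{1/(p-1)}$ for odd $p$. If $1\le\gamma<\gamma_p$, all sufficiently small gains give a uniform bound. If $\gamma>\gamma_p$, then for every full-rank start and every gain sequence with infinite sum, some bounded input makes the weights unbounded. Divergence then also has positive probability for bounded independent samples and suitable gains, which can be arbitrarily small. This disproves a published boundedness proposition. The Oja–Sanger algorithm remains stable for every $\gamma>2$, but its largest safe gain is exponentially small in $p$. Finally, for $\gamma\ge2$ we give a variant of Xu's algorithm that has the same cost and local convergence rates and is stable for every $p$.**

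***Index Terms*— Adaptive eigen-decomposition, boundedness, deflation, passivity, PCA algorithms.**

## I. Introduction

Neural algorithms for principal component analysis (PCA) replace explicit orthonormalization by cubic feedback terms. Their convergence theory rests on a boundedness property: when the gain is small enough, bounded inputs cannot make the weights large. We ask for which parameter values this property holds.

We consider the two algorithms compared by Chatterjee, Roychowdhury, and Chong [2]. Each receives matrices $A_k\in\Re^{d\times d}$, typically $A_k=x_kx_k^T$, and updates an estimate $W_k\in\Re^{d\times p}$, $p\le d$, of the leading eigenvectors of their mean. The Oja–Sanger algorithm [8], [9], [12] is

$$W_{k+1}=W_k+\eta_k\big(A_kW_k-W_k\mathrm{UT}_\gamma[W_k^TA_kW_k]\big),\tag{1}$$

and Xu's algorithm [14], in the form studied in [2], is

$$W_{k+1}=W_k+\eta_k\big(2A_kW_k-W_k\mathrm{UT}_\gamma[W_k^TA_kW_k]-A_kW_k\mathrm{UT}_\gamma[W_k^TW_k]\big).\tag{2}$$

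The gains $\eta_k$ are positive, and $\mathrm{UT}_\gamma[M]$ is the diagonal of $M$ plus $\gamma\ge1$ times its strictly upper triangular part.

The study [2] finds that the minor eigenvectors converge faster with (2) than with (1), and faster as $\gamma$ increases. Its Proposition P2 asserts that, for both algorithms and every $\gamma\ge1$, a suitable upper bound on the gains keeps the weights bounded. For (2), the proof is left as an analogy with (1). If the proposition held, stability would place no limit on $\gamma$.

The closest earlier results concern other settings. Oja and Karhunen [9] bound the single-unit rule, and Karhunen [5] gives gain conditions for the symmetric subspace rule. Neither rule has a deflation parameter. The deterministic discrete-time method gives invariant sets for Oja's and Xu's rules after replacing $A_k$ by a fixed matrix [6], [15]. The finite-sample analyses [1], [3] treat explicitly orthonormalized iterates. We know of no earlier proof or counterexample for the boundedness of (2) with several components and varying inputs.

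We show that (2) has a sharp threshold $\gamma_p$, with

$$\gamma_1=\gamma_2=\infty,\qquad\gamma_3=1+\sqrt2,\qquad\gamma_4\approx2.355,\qquad\gamma_5=1+2^{1/4},$$

and $\gamma_p=2+(\ln2)/p+O(p^{-2})$. For bounded nonnegative definite inputs, our results are as follows.

1. If $\gamma<\gamma_p$, algorithm (2) is uniformly bounded for all sufficiently small gains.
2. If $\gamma>\gamma_p$, no gain sequence with infinite sum keeps (2) bounded on all such inputs from a full-rank start. Proposition P2 of [2] then fails even for independent samples. The setting $p=4$, $\gamma=3$ of [2, Fig. 4] lies in this range.
3. For fixed $\gamma>2$, algorithm (1) is stable. Its largest safe gain from an orthonormal start has order $(\gamma-1)^{-2p}$.
4. For $\gamma\ge2$, the algorithm
$$W_{k+1}=W_k+\eta_k\big(2A_kW_k-W_k\mathrm{UT}_2[W_k^TA_kW_k]-A_kW_k\mathrm{UT}_{2\gamma-2}[W_k^TW_k]\big)\tag{3}$$
is stable for every $p$ and has the same local convergence rates as (2).

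The proofs view each column as a feedback loop around a cascade of passive systems, with one system for each earlier column. The use of time-summed quadratic inequalities comes from robust control [7]. The addition of angles along a cascade appears in Sontag's proof of the secant condition [13] and in the scaled relative graphs of Ryu, Hannah, and Yin [11].

Section II defines stability and the threshold. Section III compares the stability of the two algorithms. Section IV treats random inputs and algorithm (3), and Section V concludes.

## II. Background and Definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\kappa=\gamma-1$. The imaginary unit is $\mathrm i$. The first assumption below holds throughout. The second is used only in Section IV-A.

*Assumption (H1):* Each $A_k$ is symmetric and nonnegative definite, and $\|A_k\|\le1$.

*Assumption (H2):* $A_k=x_kx_k^T$, where the $x_k$ are independent with a common bounded density. Its support lies in the unit ball and contains a neighborhood of the origin.

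*Definition:* An algorithm is *uniformly stable* if for every $W_0$ there are $\bar\eta>0$ and $M<\infty$ such that $\sup_k\|W_k\|\le M$ for all inputs satisfying (H1) and all gains $\eta_k\le\bar\eta$.

Let $\mathbb D_\gamma$ be the closed disc in the complex plane with diameter $[-\kappa,1]$. Put $\mu_0=1$ and

$$\mu_n(\gamma)=\max_{z_1,\dots,z_n\in\mathbb D_\gamma}\mathrm{Re}(z_1\cdots z_n),\qquad\Pi_n(\sigma)=\Big(\frac{\sigma-\kappa}{\sigma+1}\Big)^n.\tag{4}$$

*Proposition 1 (Grace–Walsh–Szegő):* Let $P$ be a symmetric polynomial that is affine in each variable. If $z_1,\dots,z_n$ lie in a closed disc, then $P(z_1,\dots,z_n)=P(z,\dots,z)$ for some $z$ in that disc.

*Proof:* See [10, Sec. 3.4]. □

*Proposition 2:* The number $\mu_n$ is nondecreasing in $n$, and equals 1 if $n\le1$ or $\gamma\le2$. Moreover,

$$\mu_n=\max_{0\le\xi\le\infty}\mathrm{Re}\,\Pi_n(\mathrm i\xi).\tag{5}$$

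For $p\ge3$ there is a unique $\gamma_p$ with $\mu_{p-1}(\gamma_p)=2$, and $\mu_{p-1}(\gamma)-2$ has the sign of $\gamma-\gamma_p$. We have

$$1+2^{1/(p-1)}\le\gamma_p\le1+2^{1/(p-2)},$$

with equality on the left for odd $p$. Also, $(\gamma_4-1)^2(\gamma_4+2)=8$.

*Proof:* The disc has rightmost point 1, and lies in the unit disc if $\gamma\le2$. This gives the first assertions. Proposition 1 gives $\mu_n=\max_{\mathbb D_\gamma}\mathrm{Re}\,z^n$. The map $\sigma\mapsto(\sigma-\kappa)/(\sigma+1)$ takes the closed right half-plane, including $\infty$, onto $\mathbb D_\gamma$. The maximum principle now gives (5).

For $\gamma\ge2$ we have $\kappa^{n-1}\le\mu_n\le\kappa^n$, with $\mu_n=\kappa^n$ for even $n$. The function $\mu_n$ is continuous in $\gamma$. It is strictly increasing once it exceeds 1, because every point of $\mathbb D_\gamma$ other than 1 is interior to each larger disc. The claims about $\gamma_p$ follow.

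Finally, on the boundary circle with $x=\mathrm{Re}\,z$, we have $\mathrm{Re}\,z^3=4x^3+3(\kappa-1)x^2-3\kappa x$. For $\kappa\ge1$, its maximum on $[-\kappa,1]$ is $\kappa^2(\kappa+3)/4$, attained at $x=-\kappa/2$. □

We set $\gamma_1=\gamma_2=\infty$.

## III. Comparison of the Stability Regions

*Summary of Results and Plan of the Analysis:* The main results are the following three theorems.

*Theorem 1:* If $1\le\gamma<\gamma_p$, algorithm (2) is uniformly stable. The constants $\bar\eta$ and $M$ depend only on $p$, $\gamma$, and $\|W_0\|$.

*Theorem 2:* Suppose that $\gamma>\gamma_p$, or that $p$ is even and $\gamma=\gamma_p$. Let $W_0$ have rank $p$, let $\sum_k\eta_k=\infty$, and let $\rho>0$. Then there are vectors $x_k$ with $|x_k|\le\rho$ for which the iterates of (2), with $A_k=x_kx_k^T$, are unbounded.

*Theorem 3:* Let $\gamma>2$ and $p\ge2$. Algorithm (1) is uniformly stable. If $W_0^TW_0=I$, the supremum $\eta^*$ of the admissible bounds $\bar\eta$ satisfies

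$$\frac{\gamma-2}{4(\gamma-1)^{2p-1}}\le\eta^*\le\frac{2}{(\gamma-1)^{2p-2}-1}.$$

All three proofs work with the Gram matrix $S=W^TW$. Section III-A bounds it one column at a time. Section III-B treats its evolution as a control system and steers it to infinity. Section III-C treats algorithm (1).

### A. Analysis for Algorithm (2) Below the Threshold

To cover (3) as well, we consider the family

$$W^+=W+\eta\big(2AW-W\mathrm{UT}_\gamma[W^TAW]-AW\mathrm{UT}_\beta[W^TW]\big).\tag{6}$$

The time index is suppressed, and a superscript $+$ marks the next iterate. We prove that (6) is uniformly stable if

$$\beta=\gamma<\gamma_p\qquad\text{or}\qquad\gamma=2\le\beta.\tag{7}$$

**Step 1: Recursion for the Gram Matrix.** Let $w_j$ be the $j$th column of $W$. Put $E=S-I$, $R=(\eta A)^{1/2}$, $y_j=Rw_j$, and

$$\omega_j=E_{jj}y_j+\beta\sum_{m<j}E_{mj}y_m.$$

Then (6) reads

$$\Delta_j:=w_j^+-w_j=R(y_j-\omega_j)-|y_j|^2w_j-\gamma\sum_{m<j}\langle y_m,y_j\rangle w_m.\tag{8}$$

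Fix a column $i$ and let $n=i-1$. Write $v=y_i$, $e=E_{ii}$, and $u=ev$. For $j\le n$, write $s_j=S_{ji}$ and $X_j=s_jy_j$. Define

$$q=\sum_{j\le n}X_j,\qquad\zeta_0=u+\beta q,\qquad\zeta_j=\zeta_{j-1}+\gamma X_j,\qquad Q=\langle u,2u+(\beta+\gamma)q\rangle.\tag{9}$$

Note that $\zeta_0=\omega_i$. Taking inner products in (8) gives

$$e^+=e-2\langle v,2u+(\beta+\gamma)q\rangle+|\Delta_i|^2,\tag{10}$$

$$s_j^+=(1-|y_j|^2-|v|^2)s_j-\langle y_j,\zeta_{j-1}\rangle+r_j,\tag{11}$$

where

$$r_j=\langle b_j,v\rangle+\langle\Delta_j,\Delta_i\rangle,\qquad b_j=2y_j-\omega_j-\gamma\sum_{m\le n}S_{jm}y_m.$$

**Step 2: Two Inequalities.** The threshold enters only through the first lemma. We write $t_+=\max(t,0)$.

*Lemma 1:* Assume (7) and $n\le p-1$. There is a constant $C$ such that any vectors $u,X_1,\dots,X_n$ in a real inner product space satisfy, with the definitions (9),

$$|u|^2+\sum_j|X_j|^2\le C\Big(Q_++\sum_j\langle X_j,\zeta_{j-1}+X_j\rangle_+\Big).$$

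*Proof:* Both sides are continuous and homogeneous of degree two, and the vectors span at most $n+1$ dimensions. By compactness, it suffices to show that the right side vanishes only when all the vectors do.

Suppose that it vanishes. Then $|X_j+\zeta_{j-1}/2|\le|\zeta_{j-1}|/2$. With $c=\gamma/2-1$, this says that

$$|\zeta_j+c\,\zeta_{j-1}|\le(c+1)|\zeta_{j-1}|.\tag{12}$$

If $\zeta_0=0$, all the vectors vanish. We show that $\zeta_0\ne0$ implies $Q>0$, which is a contradiction.

If $\gamma\le2$, then (12) gives $|\zeta_0+\gamma q|=|\zeta_n|\le|\zeta_0|$, so $\langle\zeta_0,q\rangle\le0$. Since $\beta\ge\gamma$,

$$Q=2|\zeta_0|^2-(3\beta-\gamma)\langle\zeta_0,q\rangle+\beta(\beta-\gamma)|q|^2>0.$$

If $\beta=\gamma>2$, then $Q=4|\zeta_0|^2-2\langle\zeta_n,\zeta_0\rangle$. We may assume that $\zeta_n\ne0$, so that no $\zeta_j$ vanishes. Let $\rho_j=|\zeta_j|/|\zeta_{j-1}|$, and let $\varphi_j\in[0,\pi]$ be the angle between $\zeta_j$ and $-\zeta_{j-1}$. Since $c>0$, (12) shows that $-\rho_j\exp(\mathrm i\varphi)\in\mathbb D_\gamma$ for every $\varphi\in[0,\varphi_j]$.

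By the triangle inequality for angles, the angle between $(-1)^n\zeta_n$ and $\zeta_0$ is at most $\sum\varphi_j$. It therefore equals $\sum\varphi_j'$ for some $\varphi_j'\in[0,\varphi_j]$. Hence

$$\frac{\langle\zeta_n,\zeta_0\rangle}{|\zeta_0|^2}=\mathrm{Re}\prod_j\big(-\rho_j\exp(\mathrm i\varphi_j')\big)\le\mu_n<2,$$

and again $Q>0$. □

*Lemma 2:* Let nonnegative sequences satisfy $a_k\le1$ and $t_{k+1}\le(1-a_k^2)t_k+g_kf_k$ on a finite interval $J$ of integers beginning at $k_1$. Suppose that $\sum g_k^2\le K(1+\sum a_k^2)$ on every subinterval of $J$. Then

$$\sum_Jg_k^2t_k^2\le C_K\Big(t_{k_1}^2+\sum_Jf_k^2\Big),$$

where $C_K$ depends only on $K$.

*Proof:* Divide $J$ into consecutive blocks with $1\le\sum a_k^2\le2$, allowing a smaller sum in the last block. On each block, $\sum g_k^2\le3K$. Let $\tau_l$ be the first value of $t$ on block $l$, and let $F_l^2$ be the sum of $f_k^2$ there.

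By the Cauchy–Schwarz inequality, $t_k\le\tau_l+\sqrt{3K}F_l$ on the block, and $\tau_{l+1}\le\tau_l/2+\sqrt{3K}F_l$. The second bound gives $\sum\tau_l^2\le2t_{k_1}^2+12K\sum F_l^2$. The first then gives the claim. □

**Step 3: An Energy Estimate.** We prove the following statement by induction on $i$. There are $\bar\eta_i>0$ and $K_i$ such that, for all gains at most $\bar\eta_i$, every $j\le i$, and every finite time interval $J$,

$$\sup_k|w_j|\le K_i,\qquad\sum_J\sum_{m\le i}E_{jm}^2|y_m|^2\le K_i\Big(1+\sum_J|y_j|^2\Big).\tag{13}$$

For $i=0$ there is nothing to prove. Assume the statement for $n=i-1$, and put

$$g_j=|y_j|+\sum_{m\le n}|E_{jm}||y_m|\quad(j\le n),\qquad h^2=|u|^2+\sum_{j\le n}|X_j|^2,\qquad g=|v|+h.$$

In this step, $C$ denotes constants that depend only on $p,\gamma,\beta,K_n$. The induction hypothesis gives $\sum g_j^2\le C(1+\sum|y_j|^2)$ on every interval. The Cauchy–Schwarz inequality gives $s_j^2\le C(1+e)$.

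Fix a number $M$, to be chosen later. Suppose that $|e|\le M$ on $J=\{k_1,\dots,k_2-1\}$ and that the gains are at most $\bar\eta\le\bar\eta_n$. We write $\varepsilon$ for bounds that may depend on $M$, are independent of $J$ and of the inputs, and tend to zero with $\bar\eta$.

On $J$ we have $g_j,g\le\varepsilon$. By (8), $|\Delta_j|\le\varepsilon g_j$ and $|\Delta_i|\le\varepsilon g$. Also, $|b_j|\le Cg_j$. For small $\bar\eta$, it follows that

$$|r_j|\le Cg_j(|v|+\varepsilon h),\qquad(s_j^+-s_j)^2+(e^+-e)^2+|e||\Delta_i|^2\le\varepsilon g^2,$$

and

$$|s_j^+|\le(1-|y_j|^2-|v|^2)|s_j|+Cg_jg.\tag{14}$$

Let $\mathcal D=\sum_Jh^2$, $\mathcal V=\sum_J|v|^2$, and $N=1+e_{k_1}^2$. Apply Lemma 2 to (14), with $|y_j|$, $g_j$, and $Cg$ in the roles of $a$, $g$, and $f$. This gives $\sum_Jg_j^2s_j^2\le C(N+\mathcal D+\mathcal V)$. Consequently,

$$\sum_J|s_jr_j|\le C\mathcal B,\qquad\mathcal B=(N+\mathcal D+\mathcal V)^{1/2}(\mathcal V+\varepsilon\mathcal D)^{1/2}.$$

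Summing the increments of $s_j^2$ and $e^2$ by means of (11) and (10), we obtain

$$2\sum_J\langle X_j,\zeta_{j-1}+X_j\rangle\le CN+C\mathcal B+\varepsilon(\mathcal D+\mathcal V),$$

$$e_{k_2}^2+4\sum_JQ\le N+\varepsilon(\mathcal D+\mathcal V).$$

Now apply Lemma 1 in the space of $\Re^d$-valued sequences on $J$. It yields

$$\mathcal D\le CN+C\mathcal B+\varepsilon(\mathcal D+\mathcal V).$$

Since $C\mathcal B\le\frac14(N+\mathcal D+\mathcal V)+C^2(\mathcal V+\varepsilon\mathcal D)$, we get $\mathcal D\le C(N+\mathcal V)$ for small $\bar\eta$. Finally, $|\sum_JQ|\le C\mathcal D$, so

$$e_{k_2}^2+\mathcal D\le C_0\big(1+e_{k_1}^2+\mathcal V\big).\tag{15}$$

The constant $C_0\ge1$ does not depend on $M$. Only the required smallness of $\bar\eta$ does.

**Step 4: Completion of the Induction.** Choose

$$L=\max\big(\|W_0\|^2,\sqrt{C_0}\big),\qquad M^2=C_0\big(1+(L+1)^2\big).$$

Then choose $\bar\eta$ so small that (15) holds and that $|e^+-e|\le1$ whenever $|e|\le M$. Note that $e\ge-1$ always, and $e_0\le L$.

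Suppose that $e$ first exceeds $M$ at time $k_2$. Let $k_1-1$ be the last earlier time at which $e\le L$. Then $e_{k_1}\le L+1\le M$, and $L<e\le M$ on $J=\{k_1,\dots,k_2-1\}$. Thus $\mathcal D\ge L^2\mathcal V\ge C_0\mathcal V$. By (15), $e_{k_2}^2\le M^2$, a contradiction. Hence $w_i$ is bounded.

Estimate (15) now holds on every interval and gives the second part of (13) for $j=i$. In particular, $\sum g^2\le C'(1+\sum|v|^2)$ on every interval.

For $j\le n$, the only new term in (13) is $s_j^2|v|^2$. Apply Lemma 2 to (14) again, this time with $|v|$, $g$, and $Cg_j$ in the three roles. We obtain

$$\sum_Js_j^2|v|^2\le C''\Big(1+\sum_Jg_j^2\Big)\le C'''\Big(1+\sum_J|y_j|^2\Big).$$

This completes the induction. No constant depends on $d$, so Theorem 1 follows. □

### B. Analysis for Algorithm (2) Above the Threshold

The first columns of $W_k$ do not depend on the later ones. We may therefore assume that $p$ is the smallest number of columns for which $\gamma$ satisfies the hypothesis of Theorem 2. With $n=p-1$, this gives

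$$\gamma>2,\qquad n\ge2,\qquad\mu_{n-1}\le2\le\mu_n,\qquad\mu_n>2\ \text{ if $n$ is even}.\tag{16}$$

**Step 1: Formulation as a Control System.** In this section $y=W^Tx$ is the vector of outputs. Put

$$U=\mathrm{UT}_\gamma[yy^T],\qquad z=y-\mathrm{UT}_\gamma[S-I]^Ty.$$

Algorithm (2) becomes $W^+=W+\eta(xz^T-WU)$. In continuous time, its Gram matrix obeys

$$\dot S=yz^T+zy^T-SU-U^TS.\tag{17}$$

We regard $y(t)$ as a piecewise continuous control. For a given control, (17) is affine in $S$.

For positive definite $S_0$ and $S_1$, write $S_0\rightsquigarrow S_1$ if $S_1$ is a limit of endpoints of finite-time solutions of (17) that start at $S_0$ and remain positive definite. This relation is transitive, by continuous dependence on initial values. The set of such $S_1$ is closed in the positive definite cone.

*Lemma 3:* Suppose that $W_0^TW_0\rightsquigarrow S_1$, $\sum\eta_k=\infty$, and $\rho>0$. Then finite input sequences with $|x_k|\le\rho$ bring $W_k^TW_k$ arbitrarily close to $S_1$.

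*Proof:* Let $S(t)$ be a positive definite solution on $[0,T]$ starting at $W_0^TW_0$, and put $B=S^{-1}yz^T-U$. Solve $\dot W=WB$ from $W_0$. Both $W^TW$ and $S$ solve $\dot Z=ZB+B^TZ$, so they agree. Hence $x(t)=WS^{-1}y$ satisfies $W^Tx=y$ and $\dot W=xz^T-WU$.

With the input $x_k=c_kx(t_k)$, algorithm (2) makes one Euler step of length $t_{k+1}-t_k=\eta_kc_k^2$ for this equation. Choose that length to be

$$\min\{h,\ \eta_k\rho^2/\sup|x|^2,\ T-t_k\}.$$

The scheme reaches $T$ in finitely many steps, and it converges as $h\to0$. □

It remains to reach arbitrarily large matrices in (17). To describe the last column, we partition the matrix as

$$S=\begin{pmatrix}S'&s\\s^T&1+e\end{pmatrix}$$

and write the control as $(y,v)$, with $v$ scalar. In this notation, $y$, $z$, and $U$ refer to the leading block. That block obeys (17) on its own, and

$$\begin{gathered}\dot s=-(U^T+v^2I)s-y\omega+vb,\qquad\dot e=-4v\omega,\\ \omega=ev+\gamma y^Ts,\qquad b=y+z-\gamma S'y.\end{gathered}\tag{18}$$

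**Step 2: Removal of Correlations.**

*Lemma 4:* Every positive definite $S$ satisfies $S\rightsquigarrow\mathrm{diag}(I,1+e)$ and $S\rightsquigarrow I$.

*Proof:* Suppose that the first $j-1$ rows of $S$ already agree with those of $I$. Use the $j$th unit vector as the control. Then $S_{jj}-1$ decays at rate 4, the entries $S_{jl}=S_{lj}$ with $l>j$ decay at rate $1+\gamma$, and all other entries are constant.

The scalar Schur complement at position $j$ equals

$$1-\exp(-4t)+S_{jj}(0)\exp(-4t)-c\exp\big(-2(1+\gamma)t\big),$$

where $0\le c<S_{jj}(0)$. It stays positive, so $S$ stays positive definite. In the limit, row $j$ agrees with that of $I$. Do this for $j=1,\dots,p-1$, and then for $j=p$. □

**Step 3: Stationary Gram Matrices.** For a constant vector $y$ with nonzero entries, $U$ is triangular with positive diagonal. Let $G(y)$ be the unique solution of

$$GU+U^TG=2yy^T.\tag{19}$$

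The diagonal of (19) says that $z=y$ at $S=G(y)$. Thus $G(y)$ is an equilibrium of (17). Forward substitution shows that $\chi(\sigma)=y^T(\sigma I+U^T)^{-1}y$ satisfies

$$1-\gamma\chi(\sigma)=\prod_j\frac{\sigma-\kappa y_j^2}{\sigma+y_j^2}.\tag{20}$$

No pole cancels in (20), so the pair $(U^T,y)$ is controllable. Its Gramian $G(y)$ is therefore positive definite.

Let $\mathbf 1_m$ be the vector of $m$ ones, and let $G_m=G(\mathbf 1_m)$. For $y=\mathbf 1_m$, the product in (20) is $\Pi_m$. For $y=\mathbf 1_n$, define

$$F(\sigma)=1-\gamma y^T(\sigma I+U^T)^{-1}(2y-\gamma G_ny).$$

Multiply (19) on the left by $y^T(\mathrm i\xi I+U^T)^{-1}$ and on the right by $(-\mathrm i\xi I+U)^{-1}y$. This gives $\mathrm{Re}\,[y^T(\mathrm i\xi I+U^T)^{-1}G_ny]=|\chi(\mathrm i\xi)|^2$, and hence

$$\mathrm{Re}\,F(\mathrm i\xi)=|1-\gamma\chi(\mathrm i\xi)|^2=\Big(\frac{\kappa^2+\xi^2}{1+\xi^2}\Big)^n.\tag{21}$$

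These facts hold for every $\gamma>2$ and $n\ge1$. The next lemma uses (16).

*Lemma 5:* In each dimension $m\le n$, we have $I\rightsquigarrow G_m$. Moreover, $G_m$ is an exponentially stable equilibrium of (17) for the control $\mathbf 1_m$.

*Proof:* For $m=1$, we have $G_1=1$ and $\dot e=-4e$. Assume the lemma for some $m<n$, and consider (18) with $y=\mathbf 1_m$ and constant $v>0$.

The homogeneous part of (18) does not involve $S'$. Suppose that it has an eigenvalue $\sigma$ with $\mathrm{Re}\,\sigma\ge0$. An eigenvector satisfies

$$s=-\big((\sigma+v^2)I+U^T\big)^{-1}y\,\omega,\qquad\sigma e=-4v\omega.$$

If $\omega=0$, then $s=0$ and $e=0$. So $\omega\ne0$ and $\sigma\ne0$. Substituting into $\omega=ev+\gamma y^Ts$ gives

$$\Pi_m(\sigma+v^2)=2+4v^2/\sigma.$$

The right side has real part at least 2. By the maximum principle, the left side has real part strictly less than $\mu_m\le2$. This contradiction shows that (18) is exponentially stable for every $v>0$. The case $v=1$ proves the stability of $G_{m+1}$.

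Controls with $v=0$ give $I\rightsquigarrow\mathrm{diag}(G_m,1)$. From that matrix, apply $(\mathbf 1_m,v)$ with $v$ large. Then (18) has the form

$$\frac{d}{dt}(s,e)=-v^2(s,4e)+O(v)\big(1+|(s,e)|\big),$$

so $(s,e)$ remains $O(1/v)$ for all time. Thus $S$ remains positive definite and tends to $G(\mathbf 1_m,v)$.

On a compact range of positive $v$, these equilibria are positive definite, continuous in $v$, and uniformly exponentially stable. We can therefore lower $v$ to 1 in finitely many small steps, passing from each equilibrium to the next through positive definite matrices. □

**Step 4: The Last Column Has No Largest Norm.** Let $\mathcal R=\{S:I\rightsquigarrow S\}$. Suppose that $\bar e=\sup_{\mathcal R}e$ is finite. Clearly $\bar e\ge0$. Lemma 4 and closedness give $\mathrm{diag}(I,1+\bar e)\in\mathcal R$. Lemma 5, used with $v=0$, then gives $\mathrm{diag}(G_n,1+\bar e)\in\mathcal R$.

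For the control $(\mathbf 1_n,0)$, equation (18) reduces to $\dot s=\Gamma s$, where $\Gamma=-(U^T+\gamma yy^T)$. By (20),

$$\det(\sigma I-\Gamma)=(\sigma+1)^n\big(2-\Pi_n(\sigma)\big).$$

Hence $\Gamma$ has $n$ simple eigenvalues, the solutions of $\Pi_n(\sigma)=2$. We distinguish two cases.

*Case 1) Some eigenvalue of $\Gamma$ has positive real part.* This always happens for even $n$, since then $\Pi_n(0)=\mu_n>2$ and $\Pi_n(\kappa)=0$.

By Lemma 5, there are $\delta>0$ and a control $y(t)$, eventually equal to $\mathbf 1_n$, with the following property. For all initial values near $I$, the block $S'(t)$ stays uniformly bounded and satisfies $S'(t)\succeq\delta I$.

Under $(y(t),0)$, the number $e$ is constant. The vector $s$ obeys a homogeneous linear equation that is independent of $S'$ and is eventually $\dot s=\Gamma s$. The initial vectors with bounded solutions therefore form a proper subspace. Choose $s_0$ outside it.

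Start at $\mathrm{diag}(I,1+\bar e)$ and apply the control $(s_0,1)$ for a short time $\tau$. By (18), this produces

$$S'=I+O(\tau),\qquad e=\bar e+O(\tau),\qquad s=\tau(2-\gamma-\bar e)s_0+O(\tau^2).$$

Since $2-\gamma-\bar e<0$, this $s$ also lies outside the subspace for small $\tau$. Now apply $(y(t),0)$ until $|s|^2$ first equals $\delta/4$. Along the way, $1+e-s^TS'^{-1}s\ge1/2$, so $S$ stays positive definite.

Letting $\tau\to0$ along a subsequence gives a matrix in $\mathcal R$ with $e=\bar e$ and $s\ne0$. At that matrix, the control $(s,-v_0)$ gives

$$\dot e=4v_0\big(\gamma|s|^2-\bar ev_0\big)>0$$

for small $v_0>0$. This contradicts the definition of $\bar e$.

*Case 2) No eigenvalue of $\Gamma$ has positive real part.* Then $n\ge3$ is odd, and

$$\Pi_n(\mathrm i\xi)=|\Pi_n(\mathrm i\xi)|\exp\big(\mathrm i(\pi-n\varphi(\xi))\big),\qquad\varphi(\xi)=\arctan\xi+\arctan(\xi/\kappa).$$

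Let $n\varphi(\xi_1)=\pi$. The modulus has negative derivative for $\xi>0$. So the real part has negative derivative at $\xi_1$, and beyond $\xi_1$ it stays below its value there. Its maximum $\mu_n\ge2$ is therefore attained in $(0,\xi_1)$. Since $\Pi_n(0)<0$, there is $\xi_0\in(0,\xi_1)$ with

$$\mathrm{Re}\,\Pi_n(\mathrm i\xi_0)=2,\qquad\mathrm{Im}\,\Pi_n(\mathrm i\xi_0)>0.\tag{22}$$

The rational function $F-1$ vanishes at infinity and has no pole in the closed right half-plane. Its imaginary part on the axis is thus given by the Hilbert transform formula

$$\mathrm{Im}\,F(\mathrm i\xi_0)=-\frac1\pi\int_0^\infty\frac{\mathrm{Re}\,F(\mathrm i(\xi_0-t))-\mathrm{Re}\,F(\mathrm i(\xi_0+t))}{t}\,dt.$$

This is negative, because (21) is strictly decreasing in $|\xi|$.

Start at $\mathrm{diag}(G_n,1+\bar e)$ and apply $(\mathbf 1_n,\epsilon\cos\xi_0t)$ on $[0,T]$. For fixed $T$ and small $\epsilon$, the matrix $S$ remains positive definite and $\omega=\epsilon\tilde\omega+O(\epsilon^2)$. Here $\tilde\omega$ is the response to $v=\cos\xi_0t$ of the linear system

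$$\dot s=-U^Ts-y\omega+v(2y-\gamma G_ny),\qquad\omega=\bar ev+\gamma y^Ts,\qquad s(0)=0.$$

Its state matrix is $\Gamma$, and its transfer function from $v$ to $\omega$ is $H=(1+\bar e-F)/(2-\Pi_n)$. By (22),

$$\mathrm{Re}\,H(\mathrm i\xi_0)=\frac{\mathrm{Im}\,F(\mathrm i\xi_0)}{\mathrm{Im}\,\Pi_n(\mathrm i\xi_0)}<0.$$

The transient part of $\tilde\omega$ is a combination of terms $\exp(\sigma t)$ with $\mathrm{Re}\,\sigma\le0$ and $\sigma\ne\pm\mathrm i\xi_0$. Therefore

$$\lim_{\epsilon\to0}\frac{e(T)-\bar e}{\epsilon^2}=-4\int_0^T\tilde\omega\cos\xi_0t\,dt=-2T\,\mathrm{Re}\,H(\mathrm i\xi_0)+O(1)$$

as $T\to\infty$. Choosing $T$ large and then $\epsilon$ small gives $e(T)>\bar e$, again a contradiction.

Thus $\mathcal R$ is unbounded. By Lemma 4, $W_0^TW_0\rightsquigarrow I$. By Lemma 3, finite inputs lead from $W_0$ to arbitrarily large matrices of full rank. Concatenating such inputs proves Theorem 2. □

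For $p=3$, the obstruction is visible in a single determinant:

$$\Gamma=-\begin{pmatrix}1+\gamma&\gamma\\2\gamma&1+\gamma\end{pmatrix},\qquad\det\Gamma=2-(\gamma-1)^2.$$

When $\gamma>1+\sqrt2$, inputs orthogonal to the third column amplify its correlation with the first two columns without changing its norm. Other inputs then convert that correlation into norm.

### C. Analysis for Algorithm (1)

**Step 1: A Safe Gain.** Let $D=\mathrm{diag}(D_1,\dots,D_p)$, where $D_1=\max(3,\|W_0\|^2)$ and $D_j=D_1\kappa^{2(j-1)}$. We show that (1) preserves the inequality $W^TW\preceq D$ whenever

$$\eta(1+D_p)\le1-1/\kappa.\tag{23}$$

Let $R=(\eta A)^{1/2}$, let $Y=RW$ have columns $y_j$, and let $U=\mathrm{UT}_\gamma[Y^TY]$. Then $W^+=W(I-U)+RY$, and $|y_j|^2\le\eta D_j$.

For $a\in\Re^p$, put $c_j=\sum_{m\ge j}a_my_m$ and $\tau_j=c_j+\kappa c_{j+1}$, with $c_{p+1}=0$. Then $(Ua)_j=\langle y_j,\tau_j\rangle$, and so

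$$|W^+a|^2\le\sum_jD_j\big(a_j-\langle y_j,\tau_j\rangle\big)^2+(2+\eta)|c_1|^2+2\eta|c_1|\sum_jD_j|\tau_j|.$$

Expand the squares and use the identity

$$2a_j\langle y_j,\tau_j\rangle=(1-1/\kappa)|\tau_j|^2+(1+1/\kappa)\big(|c_j|^2-\kappa^2|c_{j+1}|^2\big).$$

The last term telescopes against the weights $D_j$. Using also $2|c_1||\tau_j|\le|c_1|^2+|\tau_j|^2$, we obtain

$$\begin{aligned}|W^+a|^2-a^TDa\le{}&-\Big[(1+1/\kappa)D_1-2-\eta\Big(1+\sum_jD_j\Big)\Big]|c_1|^2\\&-\sum_j\big[1-1/\kappa-\eta(1+D_j)\big]D_j|\tau_j|^2.\end{aligned}$$

Both brackets are nonnegative by (23), since $\sum_jD_j\le D_p/(1-1/\kappa)$ and $D_1\ge3$. This proves uniform stability. For an orthonormal start, $1+D_p\le4\kappa^{2p-2}$, which gives the lower bound in Theorem 3.

**Step 2: An Unsafe Gain.** The control system for (1) is (17) with $z=y$, and Lemma 3 holds with the same proof. For a constant control with nonzero entries, the solution from $I$ is

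$$S(t)=\exp(-U^Tt)\exp(-Ut)+2\int_0^t\exp(-U^T\tau)\,yy^T\exp(-U\tau)\,d\tau.$$

It is positive definite and tends to $G(y)$.

Take the control $(\mathbf 1_n,v)$, where $n=p-1$. In block notation, the last column of (19) reads

$$(U^T+v^2I)s=v(2y-\gamma G_ny),\qquad ev+\gamma y^Ts=0.$$

Thus $1+e=F(v^2)$. As $v\to0$, we have $s\to0$, and $1+e\to\kappa^{2n}$ by (21). Hence, for any constant gain $\eta$, the iterates can be brought arbitrarily close to some $W$ with $W^TW=\mathrm{diag}(G_n,\kappa^{2n})$.

From this $W$, apply the fixed input $x=w_p/|w_p|$. Each step leaves the other columns unchanged and multiplies $w_p$ by $1-\eta(|w_p|^2-1)$. If $\eta>2/(\kappa^{2n}-1)$, then $|w_p|\to\infty$. By continuity over finitely many steps, the iterates from $W_0$ admit no uniform bound. This completes the proof of Theorem 3. □

## IV. Consequences for Convergence

### A. Independent Samples

The inputs of Theorem 2 are specially chosen, but random samples imitate any finite part of them with positive probability.

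*Theorem 4:* Let $p$, $\gamma$, and $W_0$ be as in Theorem 2, assume (H2), and let $\eta>0$ be arbitrary. Algorithm (2) has the following properties.

1. If $\eta_k=\eta k_0/(k_0+k)$ and $k_0$ is sufficiently large, then $\|W_k\|\to\infty$ with positive probability.
2. If $\eta_k=\eta$, then $\|W_k\|\to\infty$ with positive probability. Moreover, with probability one, $W_k$ visits any given compact set of rank-$p$ matrices only finitely often.

*Proof:* We first show that large weights run away. This mechanism is familiar for explicit schemes with superlinear drift [4]. Let

$$\Psi(W,x)=W\mathrm{UT}_\gamma[W^Txx^TW]+xx^TW\mathrm{UT}_\gamma[W^TW].$$

If $w$ is the first nonzero column of $W$, the corresponding column of $\Psi$ has inner product $2(w^Tx)^2|w|^2$ with $w$. So for $W\ne0$, the entries of $\Psi(W,\cdot)$ are quadratic forms that are not all zero.

By compactness, there is $c>0$ such that, whenever $\|W\|=1$, some entry has second derivative of modulus at least $c$ in some unit direction. On each line in that direction, this entry has modulus at most $t$ on a set of length $O(\sqrt t)$. Fubini's theorem and (H2) give

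$$P\big(\|\Psi(W,x_k)\|\le t\|W\|^3\big)\le C\sqrt t\qquad(W\ne0).$$

Put $\theta_k=\eta_k\|W_k\|^2$ and $t=\theta_k^{-1/2}$. Except with conditional probability $C\theta_k^{-1/4}$,

$$\|W_{k+1}\|\ge\big(\sqrt{\theta_k}-1-2\eta\big)\|W_k\|.$$

Both gain sequences satisfy $\eta_{k+1}\ge\eta_k/2$, so for large $\theta_k$ this implies $\theta_{k+1}\ge2\theta_k$. The failure probabilities along successive doublings are bounded by a geometric series. Hence there is $\theta^*$, independent of $k_0\ge1$, such that $\theta_k>\theta^*$ implies divergence with conditional probability at least $1/2$.

Choose a ball about the origin inside the support of $x_k$. Theorem 2, with constant gain $\eta$, gives a finite input in this ball for which $\theta_k>\theta^*$. The strict inequality persists under small changes of the inputs, the gains, and $W_0$. This proves both statements about positive probability.

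For constant gain, the same argument and a finite cover show that the probability of divergence is bounded below on any compact set of rank-$p$ starting points. By Lévy's zero–one law, almost every path that visits the set infinitely often diverges. Since a divergent path visits it only finitely often, such paths have probability zero. □

The uniform distribution on a centered ellipsoid with distinct axes, inside the unit ball, satisfies (H2). With the gains in part 1, it also satisfies Assumptions A1–A3 of [2]. Thus Proposition P2 of [2] is false for algorithm (2) when $\gamma>\gamma_p$. The almost sure convergence asserted in Proposition P1 of [2] also fails there, whatever upper bound is imposed on the gains.

### B. Stability at the Same Rate of Convergence (ODE Analysis)

The speed advantage of (2) is explained in [2] by linearizing its ordinary differential equation (ODE) at the solution. That advantage can be kept without the instability.

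*Theorem 5:* For every $p$ and every $\gamma\ge2$, algorithm (3) is uniformly stable. Let $A$ be symmetric, with orthonormal leading eigenvectors $\phi_1,\dots,\phi_p$ and corresponding eigenvalues $\lambda_1,\dots,\lambda_p$. The ODEs of (2) and (3), obtained by replacing $A_k$ with $A$, both have the equilibrium $[\phi_1\cdots\phi_p]$. Their Jacobians there have the same eigenvalues.

*Proof:* Algorithm (3) is the member of (6) with weights $2$ and $2\gamma-2$. It satisfies (7), so Section III-A proves uniform stability.

For any member of (6), substitution verifies the equilibrium. The Jacobian is block triangular, and its $i$th diagonal block is

$$A-\lambda_iI-4\lambda_i\phi_i\phi_i^T-(\gamma+\beta)\sum_{j<i}\lambda_j\phi_j\phi_j^T.$$

This depends only on the sum of the two weights, which is $2\gamma$ for both (2) and (3). □

## V. Concluding Remarks

With three or more components, the deflation parameter of Xu's algorithm can be raised only as far as $\gamma_p$ if the weights are to stay bounded on all bounded inputs. Beyond that value, reducing the gain does not restore stability. The Oja–Sanger algorithm tolerates every $\gamma>2$, at the price of a gain that is exponentially small in $p$. Algorithm (3) removes the threshold by changing two coefficients, with no extra computation.

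Three questions remain. We have not decided the single case $\gamma=\gamma_p$ for odd $p$. The safe gains in Theorems 1 and 5 are not explicit. We also have not estimated the probability of divergence in Theorem 4. It may be very small for small gains, so our results are consistent with the well-behaved simulations in [2].
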